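\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\XX{\mathbf{X}}
\def\AAA{\mathbf{A}}
\def\BB{\mathbf{B}}
\def\KK{\mathbf{K}}
\def\cV{\mathcal{V}}
\def\cB{\mathcal{B}}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent\textit{Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{An elementary proof of the linear programming theorem for impulse control problems with functional constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
We consider impulse control of a deterministic flow from a fixed initial state, where one nonnegative total cost is minimized and finitely many others are constrained. Suppose that the space of impulses is compact, the dynamics are continuous, the costs are lower semicontinuous, and some feasible strategy has a finite value. Piunovskiy and Zhang proved that a stationary optimal strategy then exists, and that a linear program in occupation measures is solvable and has the same value as the control problem. We give a short proof of their theorem, under the same conditions, by reducing both problems to one minimization over a closed convex subset of a Euclidean space. The proof uses no auxiliary model, no topology on measures and no disintegration theorem. The optimal strategy it produces randomizes only at countably many states, over finitely many actions at each.

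\medskip
\par\noindent\textbf{Keywords.} Impulse control, constraints, stationary strategy, occupation measure, linear programming.

\section{Introduction}

A standard way to treat a control problem with functional constraints is to write the costs as integrals with respect to an occupation measure, and to minimize over all measures satisfying the balance equation of the system; see \cite{Altman,Piunovskiy97}. One then has to show that this relaxation does not lower the value, that the minimum is attained, and that it is delivered by a stationary strategy. With undiscounted total costs these questions are delicate, because the measures may be infinite.

For impulse control of a flow with nonnegative total costs, all three questions were answered by Piunovskiy and Zhang \cite[Thm.4.1]{PZ}, under Conditions \ref{c1} and \ref{c2} below. They view the problem as a Markov decision process (MDP) and apply three theorems of Dufour, Horiguchi and Piunovskiy \cite[Thms.3.2, 3.3, 4.1]{DHP}. The first gives the $\sigma$-finiteness needed to disintegrate a feasible measure. The second compares that measure with the stationary strategy so obtained. The third gives solvability, and relies on the compactness of the space of strategic measures \cite{Schal}. It requires a continuous transition kernel, whereas the kernel at hand is discontinuous at the infinite waiting time. For this reason a second MDP, with a larger state space and a specially constructed metric, is introduced in \cite{PZ}. The facts needed about the unconstrained problem are taken from \cite{PPTZ}.

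Several later works are related. The discounted impulse control problem is studied in \cite{PZ25}; there the kernel is continuous, and $\sigma$-finiteness and solvability are again taken from \cite{DHP}. Optimal finite mixtures of deterministic stationary strategies are obtained in \cite{PZ24} for semicontinuous MDPs, assuming that strategies with infinite occupation measures have an infinite cost. Constrained deterministic control over a finite horizon, with compact spaces and continuous data, is treated through laws on trajectories in \cite{Preciado}.

The purpose of this paper is to prove \cite[Thm.4.1]{PZ} directly. Since the dynamics are deterministic, each sequence of actions has a cost vector. Let $D$ be the set of finite vectors that majorize a convex combination of these cost vectors. The proof consists of three observations.
\begin{itemize}
\item[(i)] The set $D$ is closed, because the sequences of actions form a compact space on which the costs are lower semicontinuous. The discontinuity of the dynamics is harmless, since it occurs only where all future costs vanish.
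\item[(ii)] If a feasible strategy or a feasible measure has a finite cost vector, that vector lies in $D$. This follows from one telescoping inequality and a separating hyperplane.
\item[(iii)] Each point of $D$ is matched or improved by a stationary strategy, whose action probabilities are ratios of weighted visit counts along finitely many trajectories.
\end{itemize}
Besides basic measure theory, we quote only Carath\'eodory's theorem, the separation theorem in a Euclidean space, and the classical selection theorem for lower semicontinuous functions. No result of \cite{PZ,DHP,PPTZ,Schal} is used.

The individual devices have a history. Convex sets of performance vectors, Lagrange multipliers and finite mixtures are familiar in constrained MDPs; see \cite{Altman,FS,Piunovskiy97}. The inequality in (ii) is the usual weak duality argument, applied to the functions of value iteration. The set $V$ defined below, the use of a costless strategy outside it, and the comparison of a stationary strategy with a solution of the balance equation come from \cite{DHP,PZ}. Our contribution is to route the whole proof through $D$, so that a general feasible measure never has to be converted into a strategy. We use the deterministic dynamics and the fixed initial state, and do not reprove the results of \cite{DHP} for general MDPs.

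Section \ref{s2} describes the problem. In Section \ref{s3} we introduce the linear program and prove (i)--(iii). The theorem is deduced in Section \ref{s4}, and Section \ref{s5} concludes.

\section{Problem Statement}\label{s2}

The model and the main notation are those of \cite{PZ}. The state space $\XX$ and the space of impulses $\AAA$ are nonempty Borel spaces. Between impulses the state follows a flow $\phi:\XX\times[0,\infty)\to\XX$, and an impulse $a$ moves the state $x$ to $l(x,a)\in\XX$. For $j=0,1,\dots,J$, we are given a running cost rate $C^g_j:\XX\to[0,\infty)$ and an impulse cost $C^I_j:\XX\times\AAA\to[0,\infty)$. All these mappings are Borel.

An action is a pair $b=(\theta,a)\in\BB:=[0,\infty]\times\AAA$, meaning that the impulse $a$ is applied after waiting for $\theta$ time units. The choice $\theta=\infty$ sends the system to an isolated, absorbing and costless state $\Delta$. Thus, on $\XX_\Delta:=\XX\cup\{\Delta\}$, the next state and the one-step costs are
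\begin{align*}
F(x,b)&:=\begin{cases} l(\phi(x,\theta),a), & \text{if } x\ne\Delta,\ \theta<\infty,\\ \Delta, & \text{otherwise,}\end{cases}\\
\bar C_j(x,b)&:=\II\{x\ne\Delta\}\left\{\int_{[0,\theta)}C^g_j(\phi(x,u))\,du+\II\{\theta<\infty\}\,C^I_j(\phi(x,\theta),a)\right\}\in[0,\infty].
\end{align*}
Here $\II$ is the indicator function. The transition kernel of \cite{PZ} is $Q(\cdot|x,b)=\delta_{F(x,b)}$.

A strategy $\pi=\{\pi_i\}_{i\ge1}$ consists of stochastic kernels $\pi_i(db|h_{i-1})$ on $\BB$, given the histories $h_{i-1}=(x_0,b_1,x_1,\dots,x_{i-1})$. It is stationary if $\pi_i(db|h_{i-1})=\widetilde\pi(db|x_{i-1})$ for a single kernel $\widetilde\pi$. It is deterministic stationary, and is denoted by $f$, if in addition $\widetilde\pi(\cdot|x)=\delta_{f(x)}$ for a Borel mapping $f:\XX_\Delta\to\BB$. A strategy $\pi$ and an initial state $x\in\XX_\Delta$ determine the law $P^\pi_x$ of the process in which $X_0=x$, the action $B_{n+1}$ is drawn from $\pi_{n+1}$, and $X_{n+1}=F(X_n,B_{n+1})$. Put
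\[
\cV_j(x,\pi):=E^\pi_x\left[\sum_{n=0}^\infty\bar C_j(X_n,B_{n+1})\right].
\]
For fixed $x_0\in\XX$ and $d_1,\dots,d_J\in[0,\infty)$, the control problem is
\begin{equation}\label{CP}
\text{Minimize }\ \cV_0(x_0,\pi)\quad\text{subject to}\quad \cV_j(x_0,\pi)\le d_j,\quad j=1,\dots,J.
\end{equation}
A strategy satisfying the constraints is called feasible. We impose the two conditions of \cite{PZ}.

\begin{condition}\label{c1}
At least one feasible strategy $\pi$ has $\cV_0(x_0,\pi)<\infty$.
\end{condition}

\begin{condition}\label{c2}
The space $\AAA$ is compact, and $[0,\infty]$ carries its usual compact topology. The mappings $l$ and $\phi$ are jointly continuous. The functions $C^g_j$ and $C^I_j$, $j=0,\dots,J$, are lower semicontinuous.
\end{condition}

Omitting the index $j$ denotes the vector with components $j=0,\dots,J$; for example, $\bar C=(\bar C_0,\dots,\bar C_J)$. Inequalities between vectors are componentwise. We write $c:=\sum_{j=0}^J\bar C_j$, and abbreviate ``lower semicontinuous'' to ``l.s.c.''

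\section{Reformulation as a linear program and as a finite-dimensional problem}\label{s3}

Condition \ref{c2} is assumed throughout this section.

\subsection{Sequences of actions}

Let $\KK:=\BB^{\mathbb N}$ be the space of sequences $\beta=(b_1,b_2,\dots)$, which is compact and metrizable in the product topology. For $x\in\XX_\Delta$ and $\beta\in\KK$, let $G^N_j(x,\beta)$ be the $j$-th cost of the first $N$ actions of $\beta$, applied from $x$. That is, with $\beta':=(b_2,b_3,\dots)$,
\begin{equation}\label{rec}
G_j^0:=0,\qquad G^{N+1}_j(x,\beta):=\bar C_j(x,b_1)+G^N_j(F(x,b_1),\beta').
\end{equation}
These functions increase with $N$ to the total cost $G_j(x,\beta):=\sup_N G^N_j(x,\beta)$.

\begin{lemma}\label{l1}
The functions $G^N_j$ and $G_j$ are l.s.c.\ on $\XX_\Delta\times\KK$.
\end{lemma}

\begin{proof}
Note that a nonnegative l.s.c.\ function on an open set remains l.s.c.\ when it is extended by zero. We apply this three times. The set $U:=\{(x,b):x\ne\Delta,\ \theta<\infty\}$ is open; $F$ is continuous on $U$ and equals $\Delta$ outside it.

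First, the impulse term of $\bar C_j$ is l.s.c.\ on $U$ and zero elsewhere, so it is l.s.c. Second, for each $u\ge0$, the function $(x,b)\mapsto\II\{x\ne\Delta,\ \theta>u\}C^g_j(\phi(x,u))$ is l.s.c. By Fatou's lemma, so is its integral over $u$. Hence $\bar C_j$ is l.s.c. Third, if $G^N_j$ is l.s.c., then the last term in (\ref{rec}) is l.s.c.\ on the open set where $(x,b_1)\in U$, and zero elsewhere. By induction, every $G^N_j$ is l.s.c., and so is their supremum.
\end{proof}

We shall use the following selection theorem \cite[Prop.7.33]{BS}. \emph{If $Y$ is metrizable, $K$ is nonempty, compact and metrizable, and $g:Y\times K\to[0,\infty]$ is l.s.c., then $y\mapsto\min_{k\in K}g(y,k)$ is l.s.c., and a minimizer can be chosen as a Borel function of $y$.}

In particular, the function $w$ below is l.s.c., and the set $V$ is open:
\[
w(x):=\min_{\beta\in\KK}\sum_{j=0}^JG_j(x,\beta),\qquad V:=\{x\in\XX_\Delta:\ w(x)>0\},\qquad V^c:=\XX_\Delta\setminus V.
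\]
The next statement shows that $V$ is the set used in \cite{PZ}, and supplies the strategy $f^*$ appearing in the theorem.

\begin{proposition}\label{p1}
We have $w(x)=\inf_\pi\sum_{j=0}^J\cV_j(x,\pi)$, and there is a deterministic stationary strategy $f^*$ attaining this infimum for all $x\in\XX_\Delta$. Any such $f^*$ satisfies
\begin{equation}\label{free}
c(x,f^*(x))=0\quad\text{and}\quad F(x,f^*(x))\in V^c\qquad\text{for all } x\in V^c.
\end{equation}
\end{proposition}

\begin{proof}
Under any $P^\pi_x$, the accumulated cost is almost surely $\sum_jG_j(x,(B_1,B_2,\dots))\ge w(x)$. Hence the infimum is at least $w(x)$. Letting $N\to\infty$ in (\ref{rec}) gives
\begin{equation}\label{dp}
\sum_{j=0}^JG_j(x,\beta)\ge c(x,b_1)+w(F(x,b_1)).
\end{equation}
Choose a minimizer in the definition of $w(x)$ as a Borel function of $x$, and let $f^*(x)$ be its first action. By (\ref{dp}), $w(x)\ge c(x,f^*(x))+w(F(x,f^*(x)))$. Iterating this and using $w\ge0$, we obtain $w(x)\ge\sum_j\cV_j(x,f^*)$. This proves the first assertion. For (\ref{free}), apply (\ref{dp}) to the sequence of actions generated by $f^*$ from $x\in V^c$; the left-hand side is then zero.
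\end{proof}

From now on, $f^*$ is any fixed strategy as in Proposition \ref{p1}.

\subsection{The linear program and the set of cost vectors}

For a measure $\mu$ on $V\times\BB$, denote its marginal on $V$ by $\mu_V$, and put
\[
R_j(\mu):=\int_{V\times\BB}\bar C_j\,d\mu,\qquad \mu F^{-1}(\Gamma):=\mu(\{(x,b)\in V\times\BB:\ F(x,b)\in\Gamma\}).
\]
The linear program in \cite[Thm.4.1]{PZ} is
\begin{equation}\label{LP}
\begin{aligned}
&\text{Minimize } R_0(\mu)\text{ over $\sigma$-finite measures $\mu$ on } V\times\BB\\
&\text{subject to } \mu_V=\delta_{x_0}+\mu F^{-1}\text{ on }\cB(V),\qquad R_j(\mu)\le d_j,\quad j=1,\dots,J.
\end{aligned}
\end{equation}
We call its equality constraint the balance equation. To handle strategies and measures together, we also use the weaker relation
\begin{equation}\label{sup}
\mu_V\ge\delta_{x_0}+\mu F^{-1}\quad\text{on }\cB(V).
\end{equation}

The occupation measure of a strategy $\pi$ is $\mu^\pi:=\sum_{n\ge0}P^\pi_{x_0}((X_n,B_{n+1})\in\cdot\,)$. Since $X_{n+1}=F(X_n,B_{n+1})$, we have $\mu^\pi(\Gamma\times\BB)=\delta_{x_0}(\Gamma)+\mu^\pi(F^{-1}(\Gamma))$ for all $\Gamma\in\cB(\XX_\Delta)$. Discarding the contribution of $V^c\times\BB$ to the last term and to the costs, we see that
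\begin{equation}\label{occ}
\mu^\pi|_{V\times\BB}\text{ satisfies (\ref{sup})},\qquad\text{and}\qquad R(\mu^\pi|_{V\times\BB})\le\cV(x_0,\pi).
\end{equation}

Let $D$ be the set of all $y\in\RR^{J+1}$ such that
\begin{equation}\label{mix}
y\ge\sum_{k=1}^Mp_k\,G(x_0,\beta^k)
\end{equation}
for some $M\ge1$, some $\beta^1,\dots,\beta^M\in\KK$, and some $p_1,\dots,p_M>0$ with sum $1$. The vectors $G(x_0,\beta^k)$ in (\ref{mix}) are necessarily finite. Clearly $D$ is convex, $D\subseteq[0,\infty)^{J+1}$, and $D+[0,\infty)^{J+1}\subseteq D$.

\begin{lemma}\label{l2}
The set $D$ is closed.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, a convex combination of points of $\RR^{J+1}$ is a convex combination of at most $J+2$ of them. Repeating a sequence if necessary, we may therefore always take $M=J+2$. Let $y^i\in D$ converge to $y$, and let $p^i_k$, $\beta^{k,i}$ be the corresponding weights and sequences. By compactness, along a subsequence, $p^i_k\to p_k$ and $\beta^{k,i}\to\beta^k$ for each $k$. Drop the terms with $p_k=0$, which are nonnegative, and apply Lemma \ref{l1} to the others. This gives $y\ge\sum_{k:\,p_k>0}p_kG(x_0,\beta^k)$, so $y\in D$.
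\end{proof}

The next two propositions lead from measures to $D$, and from $D$ to stationary strategies.

\begin{proposition}\label{p2}
Let $\mu$ be a measure on $V\times\BB$, not necessarily $\sigma$-finite, which satisfies (\ref{sup}). If the vector $y:=R(\mu)$ is finite, then $y\in D$.
\end{proposition}

\begin{proof}
Fix $\lambda\in(0,\infty)^{J+1}$, and let $v_N(x):=\min_{\beta\in\KK}\lambda\cdot G^N(x,\beta)$. These functions are l.s.c., increase with $N$, and vanish on $V^c$. By (\ref{rec}),
\[
v_{N+1}(x)\le\lambda\cdot\bar C(x,b)+v_N(F(x,b))\qquad\text{for all }(x,b).
\]
Put $I_N:=\int_Vv_N\,d\mu_V$. Integrating the last inequality with respect to $\mu$, and then integrating $v_N$ with respect to both sides of (\ref{sup}), we obtain
\begin{equation}\label{key}
v_N(x_0)+I_{N+1}\ \le\ \lambda\cdot y+v_N(x_0)+\int_{V\times\BB}v_N\circ F\,d\mu\ \le\ \lambda\cdot y+I_N.
\end{equation}
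Since $I_0=0$, induction shows that every $I_N$ is finite. As $I_N\le I_{N+1}$, it follows from (\ref{key}) that $v_N(x_0)\le\lambda\cdot y$ for all $N$. Thus the decreasing compact sets $\{\beta\in\KK:\lambda\cdot G^N(x_0,\beta)\le\lambda\cdot y\}$ are nonempty. For $\beta$ in their intersection, the vector $z:=G(x_0,\beta)$ satisfies $\lambda\cdot z\le\lambda\cdot y$. It is finite because all $\lambda_j>0$, and so it belongs to $D$. We have shown that $D\ne\emptyset$ and
\begin{equation}\label{half}
\inf_{z\in D}\lambda\cdot z\le\lambda\cdot y\qquad\text{for all }\lambda\in(0,\infty)^{J+1}.
\end{equation}

Suppose $y\notin D$. Since $D$ is closed and convex, the separation theorem gives $\lambda\in\RR^{J+1}$ with $\lambda\cdot y<\inf_{z\in D}\lambda\cdot z$. Here $\lambda\ge0$, because $D+[0,\infty)^{J+1}\subseteq D$. Adding $\varepsilon>0$ to every component of $\lambda$ does not decrease the infimum, because $D\subseteq[0,\infty)^{J+1}$. For small $\varepsilon$ the strict inequality therefore persists, which contradicts (\ref{half}).
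\end{proof}

\begin{proposition}\label{p3}
For each $y\in D$, there are a stationary strategy $\widetilde\pi$ and an at most countable set $S\subseteq V$ with the following properties.
\begin{itemize}
\item[(a)] The measure $\widetilde\pi(\cdot|x)$ has finite support for $x\in S$, and equals $\delta_{f^*(x)}$ for $x\notin S$.
\item[(b)] The measure $\widetilde\mu:=\mu^{\widetilde\pi}|_{V\times\BB}$ is $\sigma$-finite, is concentrated on a countable set, and satisfies the balance equation. Moreover, $\widetilde\mu(dx\times db)=\widetilde\mu_V(dx)\widetilde\pi(db|x)$.
\item[(c)] $\cV(x_0,\widetilde\pi)=R(\widetilde\mu)\le y$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $p_k$ and $\beta^k=(b^k_1,b^k_2,\dots)$ as in (\ref{mix}). Let $x^k_0:=x_0$ and $x^k_{n+1}:=F(x^k_n,b^k_{n+1})$, and define
\[
m:=\sum_{k=1}^Mp_k\sum_{n:\ x^k_n\in V}\delta_{(x^k_n,\,b^k_{n+1})}.
\]
Applying (\ref{occ}) to the strategies that play the sequences $\beta^k$, we see that $m$ satisfies (\ref{sup}) and $R(m)\le y$.

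Each of the $M$ trajectories has a finite total cost, so
\[
w(x^k_n)\le\sum_{i\ge n}c(x^k_i,b^k_{i+1})\to0\qquad\text{as }n\to\infty.
\]
Since $w>0$ on $V$, each point of $V$ is visited only finitely many times. Let $S$ be the set of points of $V$ that are visited. Then $m$ is concentrated on $S\times\BB$, and for $x\in S$ the measure $m(\{x\}\times\cdot\,)$ is finite, nonzero and finitely supported. In particular, $m$ is $\sigma$-finite. Define
\begin{equation}\label{ratio}
\widetilde\pi(db|x):=\frac{m(\{x\}\times db)}{m(\{x\}\times\BB)}\quad\text{for }x\in S,\qquad\quad \widetilde\pi(\cdot|x):=\delta_{f^*(x)}\quad\text{for }x\notin S.
\end{equation}
As $S$ is at most countable, this is a stochastic kernel. It satisfies (a), and $m(dx\times db)=m_V(dx)\widetilde\pi(db|x)$. By stationarity, also $\widetilde\mu(dx\times db)=\widetilde\mu_V(dx)\widetilde\pi(db|x)$.

Consider the substochastic kernel $T(\Gamma|x):=\widetilde\pi(\{b:F(x,b)\in\Gamma\}|x)$ on $V$. Let $\nu_n$ be the restriction to $V$ of the law of $X_n$ under $P^{\widetilde\pi}_{x_0}$. By (\ref{free}), the process never returns from $V^c$ to $V$, so $\nu_{n+1}=\nu_nT$. Hence $\widetilde\mu_V=\sum_{n\ge0}\nu_n$ satisfies $\widetilde\mu_V=\nu_0+\widetilde\mu_VT$, which is the balance equation for $\widetilde\mu$.

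For $m$, relation (\ref{sup}) reads $m_V\ge\nu_0+m_VT$. By induction, $m_V\ge\nu_0+\dots+\nu_N$ for all $N$. Therefore $\widetilde\mu_V\le m_V$, and so $\widetilde\mu\le m$. This completes the proof of (b). By (\ref{free}), the strategy $\widetilde\pi$ incurs no cost on $V^c$, whence $\cV(x_0,\widetilde\pi)=R(\widetilde\mu)\le R(m)\le y$.
\end{proof}

\section{Optimality result}\label{s4}

Parts (a) and (b) of the following theorem are \cite[Thm.4.1]{PZ}. Part (c) is a by-product of the proof.

\begin{theorem}\label{main}
Let Conditions \ref{c1} and \ref{c2} hold, and let $f^*$ be as in Proposition \ref{p1}.
\begin{itemize}
\item[(a)] The linear program (\ref{LP}) has an optimal solution $\mu^*$, and problem (\ref{CP}) has a stationary optimal strategy $\widetilde\pi$, such that
\[
\mu^*(dx\times db)=\mu^*(dx\times\BB)\,\widetilde\pi(db|x)\ \text{ on }\cB(V\times\BB),\qquad \widetilde\pi(\cdot|x)=\delta_{f^*(x)}\ \text{ for }x\in V^c.
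\]
\item[(b)] The optimal values of (\ref{LP}) and (\ref{CP}) are equal. Furthermore, a strategy $\pi^*$ is optimal in (\ref{CP}) whenever $\mu^{\pi^*}|_{V\times\BB}$ solves (\ref{LP}) and, for every history $h_i$ ending at a state $x_i\in V^c$, the measure $\pi^*_{i+1}(\cdot|h_i)$ is concentrated on $\{b\in\BB:\sum_{j=0}^J\bar C_j(x_i,b)=0\}$.
\item[(c)] In part (a), one can take $\mu^*$ concentrated on a countable set, and $\widetilde\pi(\cdot|x)$ finitely supported for all $x$ and equal to $\delta_{f^*(x)}$ for all but countably many $x$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D':=\{y\in D:\ y_j\le d_j,\ j=1,\dots,J\}$. If $\mu$ is feasible in (\ref{LP}) and $R_0(\mu)<\infty$, then $R(\mu)\in D'$ by Proposition \ref{p2}. If $\pi$ is feasible in (\ref{CP}) and $\cV_0(x_0,\pi)<\infty$, then (\ref{occ}) and Proposition \ref{p2} show that $\cV(x_0,\pi)$ majorizes a point of $D$, so $\cV(x_0,\pi)\in D'$. In particular, $D'\ne\emptyset$ by Condition \ref{c1}.

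By Lemma \ref{l2}, the sets $\{y\in D':y_0\le r\}$, $r\in\RR$, are compact. Hence $y_0$ attains its minimum over $D'$ at some point $y^*$. By the previous paragraph, the optimal values of (\ref{LP}) and (\ref{CP}) are both at least $y^*_0$.

Apply Proposition \ref{p3} to $y^*$, and put $\mu^*:=\widetilde\mu$. Since $\cV(x_0,\widetilde\pi)=R(\mu^*)\le y^*$, both $\widetilde\pi$ and $\mu^*$ are feasible and have value at most $y^*_0$. They are therefore optimal, and both optimal values equal $y^*_0$. Together with the other properties in Proposition \ref{p3}, this proves (a), (c) and the first assertion of (b).

Finally, a strategy $\pi^*$ as in (b) incurs no cost on $V^c$, so $\cV(x_0,\pi^*)=R(\mu^{\pi^*}|_{V\times\BB})$. Thus $\pi^*$ is feasible and has value $y^*_0$.
\end{proof}

\begin{remark}
Proposition \ref{p2} uses only the inequality (\ref{sup}). Hence, under Conditions \ref{c1} and \ref{c2}, the measure $\mu^*$ remains optimal if the $\sigma$-finiteness requirement is removed from (\ref{LP}) and the balance equation is weakened to (\ref{sup}). For the same reason, $\mu^{\widetilde\pi}$ solves the other linear program in \cite{PZ}, which is posed over all measures on $\XX_\Delta\times\BB$: the restriction of any of its feasible measures to $V\times\BB$ satisfies (\ref{sup}).
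\end{remark}

\section{Conclusion}\label{s5}

Under the conditions of \cite{PZ}, the impulse control problem and its linear program both reduce to minimizing one coordinate over a closed convex subset of $\RR^{J+1}$. The closedness of this set replaces the auxiliary MDP and the compactness of strategic measures. Inequality (\ref{key}) and the explicit formula (\ref{ratio}) replace the general results on $\sigma$-finiteness and disintegration. The reduction depends on the deterministic dynamics: with random transitions, sequences of actions no longer describe all deterministic strategies, and occupation measures need not be atomic.

\end{document}
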